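\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ELL}{\mathrm L}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\title{\textbf{Limits of nonreversible lifts for individual observables:\\ sharp polynomial exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a second-order lift can accelerate a subgeometric reversible diffusion on a single observable. Suppose that the diffusion has worst-case squared $\ELL^2$ error $O(t^{-c})$ over bounded observables, and that some lift has error $O(t^{-k})$ on a bounded observable $f$. We prove that the diffusion has error $O(t^{-b})$ on $f$, where $b=k/2$ for $k<2$ and $b=1+c-2c/k$ for $k>2$. For every $k>2c$ the exponent is attained on a Student target, by an ergodic lift with bounded speed. Thus the square-root limit on acceleration can fail once $k>\max(2,2c)$. In the extreme case, a lift reaches equilibrium for the Cauchy target in finite time, from a warm start for which the Langevin diffusion has $\chi^2$ error of order $t^{-3/2}$. We also show that if the optimal weak Poincar\'e function of the diffusion is at least of order $s^{-c}$, then no weak flow Poincar\'e inequality for a lift gives a bound of smaller order than $t^{-c}$. The previously known limit was $t^{-2c}$.
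\end{abstract}

\section{Introduction}

A reversible sampler can often be made faster by giving it a velocity. For Markov chains this idea was developed by \cite{DHN} and \cite{CLP}, and the gain is essentially limited to a square root. On heavy-tailed targets a square-root gain appears as a doubling of the polynomial rate. Such a doubling is known for the one-dimensional Zig-Zag process \citep{VR} and for the guided walk \citep{LZL}.

\cite{EL} defined second-order lifts of reversible diffusions and proved the square-root limit for their relaxation times. \cite{GRW} treated diffusions without a spectral gap. They showed that if the optimal weak Poincar\'e inequality of the diffusion gives the rate $t^{-c}$, then a weak flow Poincar\'e inequality for a lift gives at best $t^{-2c}$. Both results concern the slowest observable, and Remark 4.2 of \cite{GRW} sets aside lower bounds for a particular one. Their numerical experiment, however, starts from one fixed law, as any run of a sampler does.

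In this note we fix the observable $f$, or dually the initial law, and compare the two processes on it. The answer has three regimes. Let $t^{-c}$ bound the worst-case error of the diffusion, and let $b$ be its decay exponent on a bounded $f$. The decay exponent of any lift on $f$ is then at most
\begin{equation}\label{eq:phases}
2b\quad(b\le1),\qquad\qquad \frac{2c}{1+c-b}\quad(1\le b<1+c),\qquad\qquad \infty\quad(b\ge1+c).
\end{equation}

Our contributions are the following. First, we prove two non-asymptotic comparisons between a diffusion and an arbitrary lift (Theorems \ref{thm:average} and \ref{thm:cap}). They imply \eqref{eq:phases}, and they show that exponentially weighted time averages obey the square-root limit for every square-integrable observable. Second, we construct lifts on Student targets which attain \eqref{eq:phases} for every $b\in(c,1+c]$ (Theorem \ref{thm:main}). Finally, we replace the exponent $2c$ of \cite{GRW} by the sharp exponent $c$ (Corollary \ref{cor:flow}). A weak flow Poincar\'e inequality therefore cannot establish any gain in polynomial order.

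Among earlier results, worst-case errors of time averages are characterised by the singular value gap \citep{Chatterjee,Xu,EL2}. Building a lift from a family of paths is an idea of \cite{CLP}. Lifts on finite graphs that converge in finite time were given by \cite{ATS}. Those rely on a specially designed initialisation of the auxiliary variable, whereas ours is started from its conditional equilibrium.

Sections \ref{sec:lift} and \ref{sec:wpi} collect what we need about lifts and weak Poincar\'e inequalities. Section \ref{sec:comp} contains the comparisons, and Section \ref{sec:main} the main theorem and the construction. Section \ref{sec:ex} gives consequences for polynomial rates and for the Cauchy target. Estimates for the Langevin diffusion are proved in the appendix.

\section{Second-order Lift Structure}\label{sec:lift}

Let $(P_t)$ be the semigroup of a diffusion on $S$ that is reversible for a probability measure $\mu$. Its generator is $\cL$ and its Dirichlet form is $\cE$, with $\cE(g)=\cE(g,g)$. Let $(\hat P_t)$, with generator $\hL$, be the semigroup of a Markov process on $S\times V$ having an invariant probability measure $\hat\mu$ with first marginal $\mu$. Both semigroups are assumed strongly continuous on $\ELL^2$.

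We regard functions on $S$ as functions on $S\times V$, so that $\ELL^2(\mu)\subset\ELL^2(\hat\mu)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ELL^2$ inner product and norm, $\|\cdot\|_p$ for the $\ELL^p$ norm, and $\ELL^2_0$ for the functions of mean zero. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. Rates refer to $t\to\infty$.

\begin{definition}[\citealp{EL}]
We call $(\hat P_t)$ a \emph{second-order lift} of $(P_t)$, or simply a \emph{lift}, if $\cD(\cL)\subset\cD(\hL)$ and
\begin{equation}\label{eq:lift}
\langle f,\hL g\rangle=0,\qquad \langle\hL f,\hL g\rangle=2\cE(f,g),\qquad f,g\in\cD(\cL).
\end{equation}
\end{definition}

We say that a lift is \emph{ergodic} if $\hat P_t(z,\cdot)\to\hat\mu$ in total variation for $\hat\mu$-almost every $z$. The next lemma shows that the definition alone forces $\hL$ to act on functions of position as an antisymmetric derivation.

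\begin{lemma}\label{lem:basic}
Let $(\hat P_t)$ be a lift.
\begin{enumerate}
\item[(a)] We have $\cD(\cE)\subset\cD(\hL)$, and \eqref{eq:lift} holds for $f,g\in\cD(\cE)$.
\item[(b)] Every $g\in\cD(\cE)$ lies in $\cD(\hL^*)$, and $\hL^*g=-\hL g$.
\item[(c)] If $g\in\cD(\cE)$, $\phi\in C^1(\R)$, $\phi(0)=0$, and $\phi'$ is bounded and Lipschitz, then $\hL\phi(g)=\phi'(g)\hL g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\cD(\cL)$ is dense in $\cD(\cE)$ for the form norm and $\hL$ is closed. For (b), take $F\in\cD(\hL)$. For all real $\varepsilon$,
\[
0\ge\langle g+\varepsilon F,\hL(g+\varepsilon F)\rangle=\varepsilon\big(\langle F,\hL g\rangle+\langle g,\hL F\rangle\big)+\varepsilon^2\langle F,\hL F\rangle,
\]
so the coefficient of $\varepsilon$ vanishes.

For (c), note that $\phi(g)\in\cD(\cE)$, since $\phi$ is Lipschitz. Let $X_t$ be the position of the stationary lift. Taylor's formula gives
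\begin{align*}
\|\hat P_t\phi(g)-\phi(g)-\phi'(g)(\hat P_tg-g)\|_1
&\le\tfrac12\mathrm{Lip}(\phi')\,\E\big[(g(X_t)-g(X_0))^2\big]\\
&=\mathrm{Lip}(\phi')\,\langle g,g-\hat P_tg\rangle .
\end{align*}
This is $o(t)$ as $t\to0$, because $\langle g,\hL g\rangle=0$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{remark}[Initial laws]\label{rem:dual}
Let $\lambda=(1+f)\mu$ be a probability measure with $f\in\ELL^2_0(\mu)$. Start the lift from $\hat\lambda=(1+f)\hat\mu$, so that the auxiliary variable is at equilibrium given the position. Then
\[
\chi^2(\lambda P_t\mid\mu)=\|P_tf\|^2,\qquad \chi^2(\hat\lambda\hat P_t\mid\hat\mu)=\|\hat P_t^*f\|^2 .
\]
By Lemma \ref{lem:basic}(b), the time reversal $(\hat P_t^*)$ also satisfies \eqref{eq:lift} and Lemma \ref{lem:basic}. Our bounds for observables therefore apply equally to the $\chi^2$ error from a given initial law.
\end{remark}

\section{Weak Poincar\'e inequalities}\label{sec:wpi}

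Write $\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. The optimal weak Poincar\'e function of the diffusion and its worst-case error are
\begin{align*}
\beta^\star(s)&=\sup\{\|g\|^2-s\,\cE(g):\ g\in\ELL^2_0(\mu)\cap\cD(\cL),\ \|g\|_\osc\le1\},\\
\gamma^\star(t)&=\sup\{\|P_tf\|^2:\ f\in\ELL^2_0(\mu),\ \|f\|_\osc\le1\}.
\end{align*}
Weak Poincar\'e inequalities were introduced by \cite{RW}. If $\beta^\star(s)=O(s^{-c})$, then $\gamma^\star(t)=O(t^{-c})$; see \cite{ALPW} and \citet[Theorem 3.1]{GRW}.

Our examples use the Student targets
\[
\mu_c(\mathrm dx)=\rho(x)\dif x,\qquad \rho(x)\propto(1+x^2)^{-c-1/2},\qquad x\in\R,\quad c>0 .
\]
The Cauchy distribution is $\mu_{1/2}$. The Langevin diffusion for $\mu_c$ has $\cL g=(\rho g')'/(2\rho)$ and $\cE(g)=\frac12\|g'\|^2$, and $C_c^\infty(\R)$ is dense in $\cD(\cE)=H^1(\mu_c)$.

\begin{proposition}[{\citealp{CGGR}; see \citealp[Table 2]{BSWW}}]\label{prop:student}
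The Langevin diffusion for $\mu_c$ satisfies $\beta^\star(s)=O(s^{-c})$ and $\gamma^\star(t)=O(t^{-c})$.
\end{proposition}

We shall use $\gamma^\star$ through the following dual bounds.

\begin{lemma}\label{lem:L1}
If $h\in\ELL^2_0(\mu)$, $\|h\|=1$ and $s>0$, then
\[
\|P_sh\|_1\le2\sqrt{\gamma^\star(s/2)},\qquad \|\cL P_sh\|_1\le\frac2s\sqrt{\gamma^\star(s/2)},\qquad \|\cL P_sh\|\le\frac1s .
\]
\end{lemma}

\begin{proof}
For $w\in\ELL^2_0(\mu)$ and $|\psi|\le1$, symmetry gives
\[
\langle P_{s/2}w,\psi\rangle=\langle w,P_{s/2}(\psi-\mu(\psi))\rangle\le2\sqrt{\gamma^\star(s/2)}\,\|w\| .
\]
Apply this to $w=P_{s/2}h$ and $w=\cL P_{s/2}h$, and use the spectral bound $\|\cL P_uh\|\le1/(eu)$.
\end{proof}

\begin{definition}[\citealp{BSWW,GRW}]
Let $T>0$, and let $\beta_{\mathrm F}:(0,\infty)\to[0,\infty)$ decrease to zero. A lift satisfies a \emph{weak flow Poincar\'e inequality (WFPI)} with function $\beta_{\mathrm F}$ and duration $T$ if
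\[
\int_0^T\|\hat P_tF\|^2\dif t\le s\int_0^T\langle\hat P_tF,-\hL\hat P_tF\rangle\dif t+\beta_{\mathrm F}(s)\|F\|_\osc^2
\]
for all $s>0$ and all bounded $F\in\ELL^2_0(\hat\mu)\cap\cD(\hL)$.
\end{definition}

By \citet[Theorem 3.2]{GRW}, a WFPI yields $\|\hat P_tF\|^2\le\hat\gamma_{\mathrm F}(t)\|F\|^2_\osc$ for $t>T$, where
\begin{equation}\label{eq:cert}
\hat\gamma_{\mathrm F}(t)=\frac{H^{-1}(t-T)}T,\qquad H(x)=\int_x^{T/4}\frac{\mathrm dv}{2K^*_{\mathrm F}(v)},\qquad K^*_{\mathrm F}(v)=\sup_{s>0}\frac{(v-\beta_{\mathrm F}(s))_+}{s}.
\end{equation}

\section{Comparison of a lift with its diffusion}\label{sec:comp}

Throughout this section $(\hat P_t)$ is an arbitrary lift of $(P_t)$. For $t>0$ put
\[
\hat R_t=(1-t\hL)^{-1}=\int_0^\infty e^{-u}\hat P_{ut}\dif u .
\]
For $f\in\ELL^2(\mu)$ and $g\in\cD(\cE)$, Lemma \ref{lem:basic}(a,b) gives
\begin{equation}\label{eq:dual}
\langle f,g\rangle=\langle\hat R_tf,\,g+t\hL g\rangle,\qquad \|g+t\hL g\|^2=\|g\|^2+2t^2\cE(g).
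\end{equation}
Testing a resolvent in this way is a standard device for nonreversible processes; see \cite{KLO}, and compare \citet[Lemma 10]{EL}.

We begin with time averages. Let $\hat{\mathcal V}_t(f)$ be the mean square of $\int_0^\infty e^{-u}f(X_{ut})\dif u$ for the stationary lift, and let $\mathcal V_t(f)$ be the same quantity for the stationary diffusion.

\begin{theorem}\label{thm:average}
For every $f\in\ELL^2_0(\mu)$ and $t>0$,
\[
\hat{\mathcal V}_t(f)\ \ge\ \|\hat R_tf\|^2\ \ge\ \mathcal V_{2t^2}(f)\ \ge\ \|P_{t^2}f\|^2 .
\]
In particular,
\begin{equation}\label{eq:sqrt}
\|P_{t^2}f\|\le\int_0^\infty e^{-u}\|\hat P_{ut}f\|\dif u .
\end{equation}
\end{theorem}

\begin{proof}
Expanding the square gives $\hat{\mathcal V}_t(f)=\langle f,\hat R_tf\rangle$ and $\mathcal V_s(f)=\langle f,(1-s\cL)^{-1}f\rangle$. With $F=\hat R_tf$ we have $\langle f,F\rangle=\|F\|^2-t\langle\hL F,F\rangle\ge\|F\|^2$, which is the first inequality.

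For the second, take $g=(1-2t^2\cL)^{-1}f$ in \eqref{eq:dual}. Then $\|g+t\hL g\|^2=\langle f,g\rangle=\mathcal V_{2t^2}(f)$, so Cauchy--Schwarz gives $\mathcal V_{2t^2}(f)\le\|F\|\,\mathcal V_{2t^2}(f)^{1/2}$. The third follows from the spectral theorem and $(1+y)^{-1}\ge e^{-y}$.
\end{proof}

\begin{remark}
The bound $\hat{\mathcal V}_t(f)\ge\mathcal V_{2t^2}(f)$ cannot be improved. Motion on the circle with constant velocity $\pm1$ is a lift of Brownian motion, and both sides equal $(1+t^2n^2)^{-1}$ for a normalised Fourier mode of frequency $n$.
\end{remark}

For $f\ne0$, the right side of \eqref{eq:sqrt} never decays faster than $1/t$, because of the contribution of early times. For bounded $f$ we can do better. Up to a logarithm, the integrand may be capped at the worst-case error of the diffusion.

\begin{theorem}\label{thm:cap}
Let $f\in\ELL^2_0(\mu)$ with $|f|\le1$. Let $t,\eta>0$ satisfy $\gamma^\star(t^2/2)\le\eta^2$. Then
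\[
\|P_{t^2}f\|\le7\eta\int_0^\infty e^{-u}\sqrt{\log\Big(1+\frac{\|\hat P_{ut}f\|^2}{\eta^2}\Big)}\dif u .
\]
\end{theorem}

The proof combines a weighted Cauchy--Schwarz inequality with the chain rule, as in the classical $\ELL^p$ gradient bounds for $p<2$ \citep{Stein,CD}.

\begin{proof}
Let $h\in\ELL^2_0(\mu)$ with $\|h\|=1$, and put $g=P_{t^2}h$. By \eqref{eq:dual},
\[
\langle P_{t^2}f,h\rangle=\int_0^\infty e^{-u}\langle\hat P_{ut}f,\,g+t\hL g\rangle\dif u .
\]
Since $|\hat P_{ut}f|\le1$, it suffices to prove that every $F$ with $|F|\le1$ satisfies
\begin{equation}\label{eq:claim}
\langle F,g+t\hL g\rangle\le7\eta\sqrt\Lambda,\qquad \Lambda:=\log(1+\|F\|^2/\eta^2).
\end{equation}

Suppose that $\Lambda\le1$. By \eqref{eq:dual}, the spectral theorem and $(1+y)e^{-y}\le1$, we have $\|g+t\hL g\|\le1$. Also $\|F\|^2=\eta^2(e^\Lambda-1)\le2\eta^2\Lambda$. Hence \eqref{eq:claim} follows from Cauchy--Schwarz.

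Now suppose that $\Lambda>1$. Lemma \ref{lem:L1} gives
\[
\|g\|_1\le2\eta,\qquad\|\cL g\|_1\le2\eta t^{-2},\qquad\|\cL g\|\le t^{-2}.
\]
Put $a=\eta/\|F\|^2$ and $\phi(x)=\operatorname{sgn}(x)\log(1+|x|/a)$, so that $\phi'(x)=1/(a+|x|)$. By Cauchy--Schwarz,
\[
\langle F,\hL g\rangle^2\le\int F^2(a+|g|)\dif\hat\mu\ \int\phi'(g)(\hL g)^2\dif\hat\mu .
\]
The first factor is at most $a\|F\|^2+\|g\|_1\le3\eta$. By Lemma \ref{lem:basic}, the second equals $\langle\hL\phi(g),\hL g\rangle=2\langle\phi(g),-\cL g\rangle$. From $1+|x|/a\le(1+1/(a\eta))(1+\eta|x|)$ we get $|\phi(x)|\le\Lambda+\eta|x|$. Therefore
\[
\langle\phi(g),-\cL g\rangle\le\Lambda\|\cL g\|_1+\eta\|g\|\,\|\cL g\|\le3\Lambda\eta t^{-2}.
\]
Thus $t\langle F,\hL g\rangle\le\sqrt{18}\,\eta\sqrt\Lambda$. Adding $\langle F,g\rangle\le2\eta\le2\eta\sqrt\Lambda$ proves \eqref{eq:claim}.
\end{proof}

Our last comparison concerns the WFPI. \cite{GRW} bound the dissipation $\langle F,-\hL F\rangle$ by $\|F\|\,\|\hL F\|$, which is the source of their square root. For a function of position, the dissipation over a fixed time is in fact quadratic in $\|\hL F\|$.

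\begin{theorem}\label{thm:flow}
If the lift satisfies a WFPI with function $\beta_{\mathrm F}$ and duration $T$, then
\[
\beta_{\mathrm F}(s)\ge T\beta^\star\big(Ts+\tfrac23T^2\big),\qquad s>0 .
\]
\end{theorem}

\begin{proof}
Let $g\in\ELL^2_0(\mu)\cap\cD(\cL)$ with $\|g\|_\osc\le1$. Use Lemma \ref{lem:basic}(b), then $\langle\hL g,g\rangle=0$, and then $\|\hat P_ug-g\|\le u\|\hL g\|$. This gives
\[
\|g\|^2-\|\hat P_tg\|^2\le2\langle g,g-\hat P_tg\rangle=2\int_0^t\langle\hL g,\hat P_ug-g\rangle\dif u\le t^2\|\hL g\|^2=2t^2\cE(g).
\]
Apply the WFPI to $g$. Its left side is at least $T\|g\|^2-\frac23T^3\cE(g)$. The integral on its right side equals $\frac12(\|g\|^2-\|\hat P_Tg\|^2)\le T^2\cE(g)$. Rearrange and take the supremum over $g$.
\end{proof}

\section{Main result}\label{sec:main}

For $c>0$ and $k\in(0,\infty]$ define
\[
b(c,k)=\begin{cases}k/2,&k\le2,\\ 1+c-2c/k,&k\ge2.\end{cases}
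\]

\begin{theorem}\label{thm:main}
Let $c>0$.
\begin{enumerate}
\item Suppose that $\gamma^\star(t)=O(t^{-c})$, and let $f\in\ELL^2_0(\mu)$ be bounded. If some lift satisfies $\|\hat P_tf\|^2=O(t^{-k})$ with $0<k<\infty$, then
\[
\|P_tf\|^2=O(t^{-b(c,k)})\quad\text{if }k\ne2,\qquad \|P_tf\|^2=O(t^{-1}\log^2t)\quad\text{if }k=2 .
\]
\item Let $(P_t)$ be the Langevin diffusion for $\mu_c$, and let $k\in(2c,\infty]$. There exist $f:\R\to\{-1,1\}$ of mean zero and an ergodic lift with bounded speed such that
\[
\|\hat P_tf\|^2\asymp t^{-k},\qquad\|P_tf\|^2\gtrsim t^{-b(c,k)} .
\]
For $k=\infty$, the first statement means that $\hat P_tf=0$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $k\le2c$ we have $b(c,k)\le c$, so part 1 already follows from its hypothesis. Part 2 covers all remaining $k$. For $k>\max(2,2c)$ we have $b(c,k)<k/2$, so the lift gains more than a square root on $f$. The lifts are tailored to $f$ and are not proposed as algorithms. We do not know whether the logarithm at $k=2$ is needed.
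\end{remark}

Part 1 follows from Section \ref{sec:comp}. The ideas for part 2 are these.
\begin{itemize}
\item We cut $\R$ into cells, of length about $|x|^{2c/k}$ near $x$, and let $f$ alternate in sign from cell to cell.
\item From a cell boundary, the lift enters one of the two adjacent cells by a fair coin toss, and stays there for a time independent of the coin. One toss erases all information about the future value of $f$.
\item The masses of the cells are chosen so that the primitive of $f\rho$ has a nonzero local average. The diffusion sees this as an imbalance on large scales, which it removes slowly.
\end{itemize}
We carry out these steps first and then prove the theorem.

Fix $k\in(2c,\infty]$, write $\mu=\mu_c$, and put
\[
\theta=2c/k\in[0,1),\qquad q=1/(1-\theta),\qquad\langle n\rangle=1+|n| .
\]
For $n\in\mathbb Z$, let $m_n$ be proportional to $(2+(-1)^n)\langle n\rangle^{-1-2cq}$, normalised by $2\sum_nm_n=1$. Define nodes $x_n$ by $\mu([x_n,\infty))=m_n+2\sum_{j>n}m_j$. The cells $I_n=[x_n,x_{n+1})$ partition $\R$, and $\mu(I_n)=m_n+m_{n+1}$. Set
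\begin{equation}\label{eq:f}
f=(-1)^n\quad\text{on }I_n .
\end{equation}
By telescoping, $\mu(f)=0$.

We have $x_{-n}=-x_n$, and $\mu([x_n,\infty))\asymp\langle n\rangle^{-2cq}$ for $n\ge0$. Comparing with $\mu([x,\infty))\asymp(1+x)^{-2c}$ for $x\ge0$ gives, uniformly in $n$ and $x\in I_n$,
\begin{equation}\label{eq:geom}
1+|x|\asymp\langle n\rangle^q,\qquad |I_n|\asymp\frac{\mu(I_n)}{\rho(x)}\asymp\langle n\rangle^{q-1}\asymp(1+|x|)^\theta .
\end{equation}

\begin{theorem}\label{thm:construct}
For $f$ as in \eqref{eq:f}, there is an ergodic lift with bounded speed such that $\|\hat P_tf\|^2\asymp t^{-k}$ if $k<\infty$, and $\hat P_tf=0$ for large $t$ if $k=\infty$. Its time reversal is also an ergodic lift with bounded speed.
\end{theorem}

\begin{proof}
\emph{Step 1: the process.} Put $\ell_n=A\langle n\rangle^{q-1}$ and $a_n=2m_n/\ell_n$. The constant $A$ will be chosen in Step 3, together with a piecewise continuous function $r$ satisfying
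\begin{equation}\label{eq:r}
\sup|r|<1,\qquad\int_{I_n}r\dif\mu=0\quad\text{for all }n .
\end{equation}
A \emph{move} from node $n$ is generated as follows. Draw independent fair signs $\sigma,\varepsilon$, and an independent duration $\tau$ uniform on $[\ell_n/2,3\ell_n/2]$. Given these, set $N=1$ with probability $\min(1,a_{n+\sigma}/a_n)$, and $N=2$ otherwise. Let $I$ be the cell between $x_n$ and $x_{n+\sigma}$. The particle crosses $I$ from $x_n$ to $x_{n+\sigma}$, and crosses back if $N=2$. Its speed at $x\in I$ is
\[
v(x)=\frac{N\mu(I)}{\tau\,(1+\varepsilon r(x))\,\rho(x)} .
\]
By \eqref{eq:r}, each crossing takes time $\tau/N$, so the move takes time $\tau$. The next move starts at once from the node reached. Durations are at least $A/2$, so there is no explosion. By \eqref{eq:geom} and \eqref{eq:r}, the speed is bounded.

The auxiliary variable is the current move $e=(n,\sigma,\varepsilon,\tau,N)$ together with its age $s\in[0,\tau)$. The pair $(e,s)$ is a Markov process with right-continuous paths. The position $X$ and the velocity $\dot X$ are functions of it.

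\emph{Step 2: ergodicity.} The nodes at which moves start form an irreducible Metropolis chain, reversible for the finite measure $(a_n)$. The process therefore regenerates whenever a move starts from node $0$, and this happens almost surely from every state. A cycle contains on average $a_n/a_0$ moves from $n$. Its mean length is thus $\sum_na_n\ell_n/a_0=1/a_0$. The cycle length has a density, because the durations are independent uniform variables given the nodes.

A regenerative process whose cycle length has a density and a finite mean converges in total variation to its normalised mean occupation measure over a cycle \citep[Section VI.1]{Asmussen}. Here that measure is
\[
\hat\mu(\mathrm de,\mathrm ds)=\sum_na_nQ_n(\mathrm de)\,\mathbf 1_{\{0\le s<\tau\}}\dif s,
\]
where $Q_n$ is the law of a move from $n$. Hence $\hat\mu$ is invariant and the process is ergodic. Right-continuity of the paths makes $(\hat P_t)$ strongly continuous on $\ELL^2(\hat\mu)$.

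\emph{Step 3: the lift property.} We compute the law of $X$ and the first two conditional moments of $\dot X$ under $\hat\mu$. Along a crossing, the measures $\mathrm ds$, $\dot X\dif s$ and $\dot X^2\dif s$ have images $\mathrm dx/v(x)$, $\pm\mathrm dx$ and $v(x)\dif x$. Moves into $I_n$ start from $j\in\{n,n+1\}$ and carry weight $a_j/2$.

Averaging over $\varepsilon$ and $\tau$, the density of $X$ on $I_n$ is
\[
\sum_{j\in\{n,n+1\}}\frac{a_j\ell_j}2\,\frac{\rho(x)}{\mu(I_n)}=\rho(x).
\]
So $X$ has law $\mu$. Moves with $N=2$ carry no net current, and moves with $N=1$ cross $I_n$ with weight $\frac12\min(a_n,a_{n+1})$ in each direction. So $\E[\dot X\mid X]=0$. Finally, the mean of $(1+\varepsilon r)^{-1}$ is $(1-r^2)^{-1}$, so for $x\in I_n$,
\[
\E[\dot X^2\mid X=x]=\frac{W_n\,\mu(I_n)}{(1-r(x)^2)\,\rho(x)^2},\qquad W_n:=\sum_{j\in\{n,n+1\}}\frac{a_j}2\,\E_{Q_j}\Big[\frac{N^2}\tau\,\Big|\,I=I_n\Big].
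\]
The number $W_n$ does not depend on $r$, and $W_n\asymp\mu(I_n)/\ell_n^2$ uniformly in $n$ and $A$. By \eqref{eq:geom}, $W_n\mu(I_n)/\rho(x)^2\asymp A^{-2}$ uniformly in $n$, $A$ and $x\in I_n$. Fix $A$ so large that this ratio is at most $1$, and define
\[
|r(x)|=\big(1-W_n\mu(I_n)/\rho(x)^2\big)^{1/2},\qquad x\in I_n .
\]
Then $\sup|r|<1$. In each cell take $r\ge0$ to the left of some point and $r\le0$ to its right. By the intermediate value theorem, the point can be chosen so that \eqref{eq:r} holds. With this choice, $\E[\dot X^2\mid X]=1$.

For $g\in C_c^\infty(\R)$, integration along paths gives $\hat P_tg-g=\int_0^t\hat P_u(\dot Xg'(X))\dif u$. Thus $g\in\cD(\hL)$ and $\hL g=\dot Xg'(X)$. The two moment identities now give \eqref{eq:lift} on $C_c^\infty(\R)$. Since $\hL$ is closed, they extend to $H^1(\mu)\supset\cD(\cL)$. So the process is a lift.

\emph{Step 4: the decay of $f$.} As an element of $\ELL^2(\hat\mu)$, the function $f(X)$ equals $\sigma(-1)^n$, where $n$ and $\sigma$ belong to the current move. Consider any later move, and condition on its duration and on the past up to its start. This determines its starting node, and whether it is in progress at time $t$. Its sign $\sigma$ remains fair. Later moves therefore contribute nothing to $\hat P_tf$, and
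\[
\hat P_tf=f\,\mathbf 1_{\{\tau-s>t\}},\qquad\|\hat P_tf\|^2=\sum_na_n\,\E_{Q_n}[(\tau-t)_+].
\]
It follows that
\[
\sum_{n:\ \ell_n\ge2t}m_n\ \le\ \|\hat P_tf\|^2\ \le\ 2\sum_{n:\ \ell_n>2t/3}m_n .
\]
If $k<\infty$, both sums have order $t^{-2cq/(q-1)}=t^{-k}$. If $k=\infty$, then $\ell_n=A$ for all $n$, and the upper bound vanishes for $t\ge3A/2$.

\emph{Step 5: the time reversal.} The reversed process runs each move backwards. On finishing at node $n$, it draws a new move from the restriction of $a_n^{-1}\sum_ja_jQ_j$ to moves ending at $n$. It has the same speeds and the same law of cycle lengths, so it is ergodic as in Step 2. Its semigroup is $(\hat P_t^*)$, which is a lift by Remark \ref{rem:dual}.
\end{proof}

\begin{proposition}\label{prop:slow}
For $f$ as in \eqref{eq:f}, the Langevin diffusion satisfies $\|P_tf\|^2\gtrsim t^{-k/2}$ if $k\le2$, and $\|P_tf\|^2\asymp t^{-(1+c-\theta)}$ if $2<k\le\infty$.
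\end{proposition}

The proof is in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 2 is Theorem \ref{thm:construct} together with Proposition \ref{prop:slow}.

For part 1, scale $f$ so that $|f|\le1$. Then $\|\hat P_sf\|^2\le\min(1,Cs^{-k})$ for all $s>0$, for some constant $C$. If $k<2$, inequality \eqref{eq:sqrt} gives $\|P_{t^2}f\|\lesssim t^{-k/2}$. If $k=2$, it gives $\|P_{t^2}f\|\lesssim t^{-1}\log t$.

If $k>2$, apply Theorem \ref{thm:cap} with $\eta$ a large constant multiple of $t^{-c}$. Bound $e^{-u}$ by $1$ and substitute $w=ut(\eta^2/C)^{1/k}$. We obtain
\[
\|P_{t^2}f\|\le\frac{7\eta}t\Big(\frac C{\eta^2}\Big)^{1/k}\int_0^\infty\sqrt{\log(1+w^{-k})}\dif w\lesssim t^{-(1+c-2c/k)},
\]
since the integral is finite for $k>2$. In each case, square the bound and replace $t^2$ by $t$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Polynomial case}

Let $b_f$ be the supremum of all $b$ with $\|P_tf\|^2=O(t^{-b})$, and define $k_f$ in the same way from $\|\hat P_tf\|^2$. The precise form of \eqref{eq:phases} is as follows.

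\begin{corollary}
Suppose that $\gamma^\star(t)=O(t^{-c})$, and let $f\in\ELL^2_0(\mu)$ be bounded. Every lift satisfies
\[
k_f\le2b_f\quad\text{if }b_f\le1,\qquad k_f\le\frac{2c}{1+c-b_f}\quad\text{if }1\le b_f<1+c .
\]
For the target $\mu_c$, every value $b_f\in(c,1+c)$ occurs with equality, and $b_f=1+c$ occurs with $k_f=\infty$.
\end{corollary}

\begin{proof}
The map $k\mapsto b(c,k)$ is continuous and strictly increasing, and it sends $(2c,\infty]$ onto $(c,1+c]$. Invert it and apply Theorem \ref{thm:main} and Proposition \ref{prop:student}.
\end{proof}

We next return to the quantity studied by \cite{GRW}. Under the hypothesis below, their Theorem 6.2 gives $\hat\gamma_{\mathrm F}(t)\gtrsim t^{-2c}$.

\begin{corollary}\label{cor:flow}
Suppose that $\beta^\star(s)\gtrsim s^{-c}$ for large $s$. For every lift and every WFPI that it satisfies, the bound \eqref{eq:cert} obeys $\hat\gamma_{\mathrm F}(t)\gtrsim t^{-c}$.
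\end{corollary}

\begin{proof}
By Theorem \ref{thm:flow} and monotonicity, $\beta_{\mathrm F}(s)\gtrsim(1+s)^{-c}$ for all $s>0$. For small $v$, the inequality $v>\beta_{\mathrm F}(s)$ then forces $s\gtrsim v^{-1/c}$, so $K^*_{\mathrm F}(v)\lesssim v^{1+1/c}$. Hence $H(x)\gtrsim x^{-1/c}$ for small $x$, and $H^{-1}(t)\gtrsim t^{-c}$ for large $t$.
\end{proof}

The exponent is sharp: \citet[Theorem 3 and Table 1]{BSWW} obtain the rate $t^{-c}$ by this method for underdamped Langevin dynamics with target $\mu_c$. When there is a spectral gap, flow Poincar\'e inequalities do prove acceleration, with a duration of order $\mathrm{gap}(\cL)^{-1/2}$ \citep{EGHLM}. A subgeometric diffusion has unboundedly large time scales, and no single duration suits them all.

\subsection{Example: Cauchy distribution}

Take $c=1/2$. \citet[Section 6.3]{GRW} simulate the $\chi^2$ error of the joint law from a Gaussian start. They conjecture the rates $t^{-1/2}$ for the Langevin diffusion and $t^{-1}$ for the Zig-Zag process. From such a start, no lift improves on the second rate.

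\begin{proposition}\label{prop:gauss}
Let $\mu=\mu_{1/2}$, and suppose that $\mathrm d\lambda/\mathrm d\mu$ is bounded and tends to zero at infinity. Then $\chi^2(\lambda P_t\mid\mu)\asymp t^{-1/2}$. With $\hat\lambda$ as in Remark \ref{rem:dual}, every lift satisfies
\[
\limsup_{t\to\infty}\ t\,\chi^2(\hat\lambda\hat P_t\mid\hat\mu)>0 .
\]
\end{proposition}

Other warm starts behave very differently. Let $f$ be as in \eqref{eq:f}, and let $\lambda=(1+f)\mu$. This is the Cauchy law conditioned on a set of probability $1/2$. Run the time reversal of the lift in Theorem \ref{thm:construct}. The orders of the two $\chi^2$ errors are as follows.
\[
\begin{array}{l|cccc}
 & 1<k<2 & 2<k<\infty & k=10 & k=\infty\\ \hline
\text{Langevin diffusion} & t^{-k/2} & t^{-3/2+1/k} & t^{-7/5} & t^{-3/2}\\
\text{lift} & t^{-k} & t^{-k} & t^{-10} & 0\text{ for large }t
\end{array}
\]
By Theorem \ref{thm:main}, no lift has a larger exponent from the same start.

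\section*{AI Statement}
This note, including its proofs, was written by an AI system.

\section{Appendix}

For $g\in\cD(\cL)$ we have $P_tg-g=\int_0^tP_s\cL g\dif s$, and $P_s$ contracts $\ELL^1(\mu)$. For bounded $f$ this gives
\begin{equation}\label{eq:test}
\|P_tf\|\,\|g\|\ \ge\ |\langle f,g\rangle|-|\langle f,P_tg-g\rangle|\ \ge\ |\langle f,g\rangle|-t\|f\|_\infty\|\cL g\|_1 .
\end{equation}
We also use that the $j$-th derivative of $\log\rho$ is $O(|x|^{-j})$ for each $j\ge1$.

\begin{proof}[Proof of Proposition \ref{prop:slow}]
\emph{The case $k\le2$.} Here $\theta>0$. Fix a nonzero, nonnegative $\psi\in C_c^\infty((0,1))$. For large $R$ put
\[
g(x)=\sum_{n:\ I_n\subset[R,2R]}(-1)^n\,\psi\big((x-x_n)/|I_n|\big).
\]
By \eqref{eq:geom}, the cells in this sum have length of order $R^\theta=o(R)$. Hence
\[
\langle f,g\rangle\asymp R^{-2c},\qquad\|g\|\asymp R^{-c},\qquad\|\cL g\|_1\lesssim R^{-2\theta-2c}.
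\]
Choose $R^{2\theta}=Mt$ with $M$ a large constant. Then \eqref{eq:test} gives $\|P_tf\|^2\gtrsim R^{-2c}\asymp t^{-k/2}$.

\emph{The case $k>2$.} Here $\theta<c$. Let $J(x)=\int_x^\infty f\dif\mu$. By telescoping, $J(x_n)=(-1)^nm_n$. On $I_n$ the function $J$ is affine in $\mu([x_n,x])$. So by \eqref{eq:geom},
\[
|J(x)|\le\mu(I_n)\lesssim(1+|x|)^\theta\rho(x),\qquad x\in I_n .
\]
In particular $J/\rho\in\ELL^2(\mu)$, and the identity $\langle f,\varphi\rangle=\int J\varphi'\dif x$ extends from $C_c^\infty(\R)$ to $H^1(\mu)$.

Let $\varphi\in\cD(\cL)$. The function $\rho\varphi'$ is integrable and has the integrable derivative $2\rho\cL\varphi$, so $\sup|\rho\varphi'|\le2\|\cL\varphi\|_1$. Use this bound on $\{|x|\le R\}$, and Cauchy--Schwarz on $\{|x|>R\}$. For $R\ge1$ we obtain
\begin{equation}\label{eq:split}
|\langle f,\varphi\rangle|\lesssim R^{1+\theta}\|\cL\varphi\|_1+R^{\theta-c}\|\varphi'\| .
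\end{equation}

For the upper bound, take $R=\sqrt t$ and $\varphi=P_th$, where $h\in\ELL^2_0(\mu)$ and $\|h\|=1$. Lemma \ref{lem:L1} and Proposition \ref{prop:student} give $\|\cL\varphi\|_1\lesssim R^{-2-c}$. The spectral theorem gives $\|\varphi'\|\le R^{-1}$. So \eqref{eq:split} yields $\|P_tf\|\lesssim R^{\theta-1-c}$, as required.

For the lower bound, let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put $g(x)=\psi(x/R)$. Then $g\in\cD(\cL)$, and $\cL g$ is smooth with support in $[R,2R]$. Moreover,
\[
\|g\|\lesssim R^{-c},\qquad\|(\cL g)'\|\lesssim R^{-3-c},\qquad\|\cL^2g\|_1\lesssim R^{-4-2c}.
\]
Let $\varphi=P_tg-g=\int_0^tP_s\cL g\dif s$. Since $P_s$ contracts both $\|\cdot\|_1$ and $\cE$, we have $\|\cL\varphi\|_1\le t\|\cL^2g\|_1$ and $\|\varphi'\|\le t\|(\cL g)'\|$. By \eqref{eq:split},
\begin{equation}\label{eq:err}
|\langle f,P_tg-g\rangle|\lesssim\frac t{R^2}\,R^{\theta-1-2c}.
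\end{equation}

It remains to bound $\langle f,g\rangle=\int Jg'\dif x$ from below. As $n\to\infty$, the $\mu$-average of $J$ over $I_n$ is
\[
\tfrac12(-1)^n(m_n-m_{n+1})=\big(\tfrac14+o(1)\big)\mu(I_n).
\]
This is where the factor $2+(-1)^n$ in $m_n$ is used. By \eqref{eq:geom}, $|I_n|/x_n\to0$, so $\sup_{I_n}\rho/\inf_{I_n}\rho\to1$. Since $|J|\le\mu(I_n)$, the Lebesgue average of $J$ over $I_n$ has the same asymptotics.

For the cells that meet $[R,2R]$ we have $\mu(I_n)\asymp R^{\theta-1-2c}$, and the oscillation of $g'$ on $I_n$ is $O(R^{\theta-2})$. As $g'\ge0$, it follows for large $R$ that
\[
\int_{I_n}Jg'\dif x\ge\mu(I_n)\Big(\frac15\int_{I_n}g'\dif x-O(R^{\theta-2})\,|I_n|\Big).
\]
These cells have total length $O(R)$, while $\int g'\dif x=1$ and $\theta<1$. Summing gives $\langle f,g\rangle\gtrsim R^{\theta-1-2c}$.

Finally, take $R^2=Mt$ with $M$ a large constant. By \eqref{eq:err} and the first inequality in \eqref{eq:test}, $\|P_tf\|\gtrsim R^{\theta-1-c}$. That is, $\|P_tf\|^2\gtrsim t^{-(1+c-\theta)}$.
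\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $f=\mathrm d\lambda/\mathrm d\mu-1$. Proposition \ref{prop:student} gives $\|P_tf\|^2\lesssim t^{-1/2}$. Take $g(x)=\psi(x/R)$ with a nonzero, nonnegative $\psi\in C_c^\infty((1,2))$. Since $f\to-1$ at infinity, for large $R$ we have
\[
|\langle f,g\rangle|\asymp R^{-1},\qquad\|g\|\asymp R^{-1/2},\qquad\|\cL g\|_1\lesssim R^{-3}.
\]
With $R^2=Mt$ and $M$ large, \eqref{eq:test} gives $\|P_tf\|^2\gtrsim t^{-1/2}$.

Suppose that some lift had $\sqrt s\,\|\hat P_s^*f\|\to0$. Apply \eqref{eq:sqrt} to $(\hat P^*_t)$. By dominated convergence,
\[
\sqrt t\,\|P_{t^2}f\|\le\int_0^\infty e^{-u}u^{-1/2}\,\sqrt{ut}\,\|\hat P^*_{ut}f\|\dif u\longrightarrow0 .
\]
This contradicts the lower bound just proved.
\end{proof}

\end{document}
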